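\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Xf}{X_{\mathrm{free}}}

\title{PCA of anisotropic random walks and the\\
inverse variance--flatness relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The principal components of a training trajectory are often compared with
those of a random walk whose noise is spread over very many directions.
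Gradient noise, however, is strongly anisotropic. In this paper we study
components of rank $1\ll k\ll n$ of an $n$-step random walk with an arbitrary
noise covariance, and show that they are governed by one scalar equation. We
prove that this equation gives the distribution of PCA variances for every
covariance in every dimension. Away from two degenerate limits it also gives
the curvature of any fixed Hessian along each individual PCA direction, and the
frequency content of each projected trajectory. The results extend to noisy
gradient descent on an arbitrary loss once $k$ is large compared with the
accumulated signal-to-noise ratio of the gradient. We deduce that if curvature
increases with noise, then PCA directions of larger variance are sharper. For
noise proportional to a Hessian with eigenvalues $i^{-\beta}$, $\beta>1$, the
variance scales with the flatness $F$ as $F^{-2-2/\beta}$. At $\beta=1$ it
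scales as $F^{-4}$ times a logarithm. The inverse variance--flatness law measured
in neural networks can therefore be produced by a walk that feels no restoring
force.
\end{abstract}

\section{Introduction}

A common way to study the training of a neural network (NN) is to record its
parameters, perform principal component analysis (PCA) on the record, and
examine the loss along the resulting directions \citep{lorch,li}. To interpret
such a measurement one has to know what it would show if the parameters were
only diffusing. Building on \citet{moore}, \citet{asd} worked this out for
noise that is spread over very many directions. The $k$th variance is then
proportional to $k^{-2}$, and the $k$th projection is a cosine, so that the
projected trajectories are Lissajous curves. \citet{ow21} proved such statements
for fixed $k$ when the effective rank of the noise diverges, and \citet{ow22}
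found the limiting spectral distribution when the coordinates are independent
and identically distributed.

The noise of stochastic gradient descent (SGD) lies outside these settings. Its
covariance is closely aligned with the Hessian \citep[see][]{zyt}, whose
eigenvalues are observed to follow a power law \citep{xie}. Measurements on NNs
also show effects that the Lissajous picture does not describe.
\citet{ft20,ft21} found PCA variances that decay faster than $k^{-2}$. They also
found that the variance along a PCA direction \emph{decreases} with the flatness
$F$ of the loss in that direction, roughly as $F^{-4}$, whereas in thermal
equilibrium it would grow as $F^2$. This inverse variance--flatness relation has
been attributed to the statistics of minibatch losses, to the nonequilibrium
nature of SGD \citep{xiong}, and to the coupling between layers \citep{gross}.
\citet{kr} pointed out that PCA of a finite trajectory introduces significant
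artifacts into the measurement. To our knowledge there has been no theorem
saying what PCA returns in this situation.

In this paper we supply one. Let $c_1\ge\dots\ge c_d$ be the eigenvalues of the
noise covariance. We show that the principal components of variance $\lambda$
are described by the solution in the upper half plane of
\begin{equation}\label{eq:main}
  w=4\lambda N(w),\qquad N(w)=\sum_{i=1}^d\frac{c_i}{c_i-w}.
\end{equation}
This solution determines how many components have variance above $\lambda$, with
no assumption on the $c_i$ or on $d$ (Theorem~\ref{thm:values}). If $\arg w$ is
not too close to $0$ or $\pi/2$, it determines the direction and the time
dependence of every one of the components near $\lambda$, in the sense of
quadratic forms (Theorem~\ref{thm:vectors}). We then generalize to non-Gaussian
steps and to noisy gradient descent. Finally we show that Eq.~\ref{eq:main}
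implies an inverse variance--flatness relation for every anisotropic spectrum
(Theorem~\ref{thm:mono}), and we compute its exponent and constant for power
laws (Theorem~\ref{thm:power}).

Our approach starts from the fact that, in the cosine basis, a random walk is a
separable covariance matrix. Eq.~\ref{eq:main} is what the usual self-consistent
equations for such matrices \citep[see][]{ps} become in this case, and the
weights $p_i$ below have the form of the averaged overlaps of \citet{lp} and
\citet{babp}. The proof of Theorem~\ref{thm:values} is a leave-one-out argument
with dimension-free errors, a type of guarantee obtained for independent samples
by \citet{cm}. Statements about individual eigenvectors are known as eigenstate
thermalization. They have been proved for Wigner matrices \citep{ces},
Wigner-type matrices \citep{er} and sample covariance matrices \citep{ethcov}.
Our matrix differs in that both of its factors have unbounded condition number,
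and the components of interest are a vanishing fraction of the spectrum. We
therefore take another route. We use the spectral inclusion theorem of
\citet{bbvh} to pass to an operator on Fock space, factorize it in the manner of
\citet{lehner}, and use the factorization to describe all of its approximate
eigenvectors.

\section{PCA of anisotropic random walks in flat space}

\subsection{Preliminaries}

Consider the walk
\begin{equation}\label{eq:walk}
  x_t=x_{t-1}+\xi_t,\qquad t=1,\dots,n,
\end{equation}
in $\mathbb{R}^d$, where $n\ge3$ and the steps are independent centered Gaussian
vectors with covariance $\Sigma/n$. Without loss of generality
$\Sigma=\diag(c_1,\dots,c_d)$ with $c_1\ge\dots\ge c_d>0$. PCA returns the
eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and the unit eigenvectors $v_k$ of
\[
  M=\frac1n\sum_{t=1}^n(x_t-\bar x)(x_t-\bar x)^T,\qquad
  \bar x=\frac1n\sum_{t=1}^nx_t .
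\]
Expand $x_t-\bar x=\sqrt2\sum_{j=1}^{n-1}Y_j\cos(\pi j(t-\frac12)/n)$. Taking
differences and using the orthogonality of the discrete sines gives
\begin{equation}\label{eq:columns}
  Y_j=-\frac{\sqrt2}{\omega_j}\sum_{t=1}^{n-1}\sin\Big(\frac{\pi jt}{n}\Big)\xi_{t+1},
  \qquad \omega_j=2n\sin\frac{\pi j}{2n}\in[2j,\pi j].
\end{equation}
The matrix $Y$ with these columns therefore satisfies
\[
  M=YY^T,\qquad Y=\Sigma^{1/2}GA^{1/2},\qquad A=\diag(\omega_j^{-2}),
\]
where $G$ is a $d\times(n-1)$ matrix of independent standard Gaussians. For
$\lambda_k>0$ the unit vector $u_k=Y^Tv_k/\sqrt{\lambda_k}$ describes the
projected trajectory:
\[
  v_k^T(x_t-\bar x)=\sqrt{2\lambda_k}\sum_ju_k(j)\cos\big(\pi j(t-\tfrac12)/n\big).
\]
Lissajous curves correspond to $u_k$ being the $k$th coordinate vector.
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is an absolute
constant that may change from line to line.

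\subsection{The scalar equation}

For $\lambda>0$, clearing denominators turns Eq.~\ref{eq:main} into a polynomial
equation of degree $d'+1$, where $d'$ is the number of distinct $c_i$. There is
a real root between any two consecutive poles. Hence at most one root has
$\Im w>0$. When it exists we call it $w=w(\lambda)$ and write
\[
  N=N(w),\qquad \varphi=\arg w=\arg N,\qquad
  p_i(\lambda)=\frac{4\lambda c_i}{|c_i-w|^2}.
\]
Eq.~\ref{eq:main} says that $w=\sum_ip_i(c_i-\bar w)$. Its imaginary and real
parts give
\begin{equation}\label{eq:p}
  \sum_ip_i=1,\qquad \sum_ip_ic_i=2\Re w .
\end{equation}
In particular $0<\varphi<\pi/2$. Define
\[
  \rho(\lambda)=\frac{\Im N(w(\lambda))}{\pi\lambda},\qquad
  K(\lambda)=\int_\lambda^\infty\rho(x)\,dx,
\]
with $\rho=0$ where there is no nonreal root. For $z>0$ let $m(z)$ be the unique
positive solution of $m=N(-4zm)$.

\begin{lemma}\label{lem:scalar}
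We have $m(z)=\int_0^\infty\frac{x}{x+z}\rho(x)\,dx$. The function $m(z)$
decreases, $\sqrt z\,m(z)$ increases, and $m(\lambda)/8\le K(\lambda)\le2m(\lambda)$.
Where $w(\lambda)$ exists,
\begin{equation}\label{eq:compare}
  \frac{m(\lambda)}3\le|N|\le3m(\lambda),\qquad
  \sum_i\frac{c_i}{|c_i-w|}\le3|N|,
\end{equation}
and
\begin{equation}\label{eq:K}
  K(\lambda)=\frac1\pi\Big[\Im N+\sum_i\arg\Big(1-\frac{c_i}{w}\Big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\Im\lambda>0$. The polynomial then has no real root. For small $\lambda$ its
roots are $4\lambda d+O(\lambda^2)$ and $c-4\lambda e+O(\lambda^2)$, where $c$
runs over the distinct eigenvalues and $e$ is the multiplicity of $c$. So for
every $\lambda$ in the upper half plane exactly one root $w(\lambda)$ lies in the
upper half plane. It is analytic and extends continuously to the real axis. For
$\lambda>0$ the extension is the nonreal root if there is one, and is real
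otherwise. For $\lambda=-z<0$ all roots are real and nonzero, so by continuity
from small $z$ the extension is the negative root $-4zm(z)$.

Put $\kappa=4zm(z)$. As $z$ grows, $m$ decreases, so $\kappa$ increases, and so
does $4zm^2=\sum_ic_i\kappa/(c_i+\kappa)\le\Tr\Sigma$. The function
$f(\lambda)=N(w(\lambda))=w(\lambda)/4\lambda$ maps the upper half plane to
itself and is continuous up to the real axis. It is positive on the negative axis
and vanishes at $-\infty$. The Stieltjes representation gives
$f(\lambda)=\int_0^\infty x\rho(x)(x-\lambda)^{-1}dx$, which is the first claim.

It follows that $K\le2m$. Integrating
$x/(x+16\lambda)\le\mathbf 1_{x>\lambda}+\frac18x/(x+\lambda)$ against $\rho$ and
using $m(16\lambda)\ge m(\lambda)/4$ gives $K\ge m/8$. Next, by Eq.~\ref{eq:p},
\[
  N(-|w|)\le\sum_i\frac{c_i}{|c_i-w|}\le\sum_i\frac{c_i(c_i+|w|)}{|c_i-w|^2}
  =\frac{2\Re w+|w|}{4\lambda}\le3|N|.
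\]
Cauchy--Schwarz then gives $|N|^2\le N(-|w|)\cdot3|N|$. The number $m(\lambda)$
is the fixed point of the decreasing map $y\mapsto N(-4\lambda y)$, so it lies
between $|N|$ and its image $N(-|w|)$. This proves Eq.~\ref{eq:compare}.

Finally, for $\Im\lambda>0$ the functions $N(w)+\sum_i\log(1-c_i/w)$ and
$\int\log(1-x/\lambda)\rho(x)\,dx$ both have derivative $-f(\lambda)/\lambda$, and
both vanish at $-\infty$. They are therefore equal. Taking imaginary parts on the
positive axis gives Eq.~\ref{eq:K}.
\end{proof}

As a check, suppose that $|w|\gg c_1$. Then $N\simeq-\Tr\Sigma/w$, so
$w\simeq2\ii\sqrt{\lambda\Tr\Sigma}$, and $K(\lambda)=k$ becomes
$\lambda\simeq\Tr\Sigma/(\pi k)^2$. Thus the setting of \citet{asd} is the limit
$\varphi\to\pi/2$.

\subsection{The distribution of PCA variances}

\begin{theorem}\label{thm:values}
For every $\eps>0$ there is $c_\eps>0$ such that for all $d$, $n$, $\Sigma$ and
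$\lambda>0$ with $K(\lambda)\le c_\eps n$,
\[
  \mathbb P\Big(\big|\#\{k:\lambda_k>\lambda\}-K(\lambda)\big|>\eps K(\lambda)\Big)
  \le c_\eps^{-1}e^{-c_\eps K(\lambda)}.
\]
\end{theorem}

\begin{proof}
Let $\cN(z)=\sum_k\lambda_k/(\lambda_k+z)$. We first show that $\cN(z)/m\to1$ in
probability along any sequence of $(d,n,\Sigma,z)$ with $m=m(z)\to\infty$ and
$m/n\to0$. Put $P=\Sigma/(4zm)$ and $Q=4m^2A$, so that
$Z=Y/\sqrt z=P^{1/2}GQ^{1/2}/\sqrt m$. The diagonal entries satisfy
\begin{equation}\label{eq:PQ}
  \sum_i\frac{P_i}{1+P_i}=m,\qquad Q_j\le\frac{m^2}{j^2},\qquad
  \frac1m\sum_j\frac{aQ_j}{1+aQ_j}\to\sqrt a .
\end{equation}
The last is a Riemann sum, and it converges uniformly for bounded $a\ge0$. Let
\[
  B=(P^{-1}+GQG^T/m)^{-1},\qquad \tilde B=(Q^{-1}+G^TPG/m)^{-1}.
\]
Define $B^{(j)}$ in the same way with column $j$ of $G$ set to zero, and
$\tilde B^{(i)}$ with row $i$ set to zero.

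\emph{Step 1. On an event $\mathcal E$ of probability tending to one, all of
these matrices have norm at most $C$.} Call $i$ large if $P_i>1$. There are at
most $2m$ large indices, and the remaining $P_i$ sum to at most $2m$. Let $T$ be
the coordinate projection onto the even $j\le70m$. Then $0\le T\le I$ and
$T\le CQ$. Also $\Tr T$ is of order $m$ and is at least $16$ times the number of
large indices. Split a vector as $r=r_1+r_2$, where $r_1$ is its part on the large
indices. By the inequalities of Gordon and Chevet \citep{gordon} and Gaussian
concentration, with probability tending to one,
\[
  \|T^{1/2}G^Tr_1\|\ge\tfrac12\sqrt{\Tr T}\,\|r_1\|,\qquad
  \|T^{1/2}G^Tr_2\|\le C\sqrt m\,\|P^{-1/2}r_2\|
\]
for all $r$. Since $\|r_2\|\le C\|P^{-1/2}r_2\|$, we obtain
$\|r\|^2\le Cr^T(P^{-1}+GTG^T/m)r$. This bounds $B$ and all $B^{(j)}$ with $j$ odd.
Using the odd $j\le70m$ instead handles even $j$.

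For $\tilde B$ and $\tilde B^{(i)}$ we exchange rows and columns. Call $j$ large if
$j\le m/64$. The remaining $Q_j$ are bounded and sum to $O(m)$. Divide the rows
into two sets, each carrying at least $m/4$ of the first sum in Eq.~\ref{eq:PQ},
and let $T$ be the restriction of $P(I+P)^{-1}$ to either set. The same argument
applies.

\emph{Step 2. Self-consistent equations.} On $\mathcal E$ we have
$B_{ii}\le\min(P_i,C)\le CP_i/(1+P_i)$, and likewise for $\tilde B$. So
$\alpha=\Tr B/m$ and $\tilde\alpha=\Tr\tilde B/m$ are bounded. Let $G_i$ be row $i$
of $G$ and put $h_i=G_i\tilde B^{(i)}G_i^T/m$. The Schur complement formula gives
\[
  B_{ii}=\frac{P_i}{1+P_ih_i},\qquad
  \cN(z)=\sum_i\frac{P_ih_i}{1+P_ih_i}=\sum_ih_iB_{ii}.
\]
The event $\|\tilde B^{(i)}\|\le C$ contains $\mathcal E$ and is independent of
$G_i$. On it $\Tr\tilde B^{(i)}\le Cm$, so the conditional variance of $h_i$ is at
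most $C/m$. Its conditional mean is within $C/m$ of $\tilde\alpha$, because
$\tilde B^{(i)}-\tilde B$ is positive of rank one. Hence
$\E[\mathbf 1_{\mathcal E}|h_i-\tilde\alpha|]\le C/\sqrt m$ for all $i$, and
\[
  \frac1m\sum_i\frac{P_i}{1+P_i}|h_i-\tilde\alpha|\to0\quad\text{in probability.}
\]
Replacing $h_i$ by $\tilde\alpha$ in either expression for $\cN$ changes the $i$th
term by at most $B_{ii}|h_i-\tilde\alpha|$. The same reasoning applies to the
columns. Thus, up to errors that vanish in probability, $\nu=\cN/m$ satisfies
\[
  \nu=\alpha\tilde\alpha,\qquad
  \nu=\Phi(\tilde\alpha):=\frac1m\sum_i\frac{\tilde\alpha P_i}{1+\tilde\alpha P_i},
  \qquad \nu=\sqrt\alpha .
\]
Since $B_{ii}\ge\frac{P_i}{1+P_i}\cdot\frac1{1+h_i}$, Jensen's inequality gives
$\alpha\ge1/(1+\tilde\alpha)-o(1)$. So $\alpha$, $\nu$ and $\tilde\alpha$ are bounded
away from zero. As $0\le\Phi'(a)\le\max(1,1/a)$, we get $\nu=\Phi(1/\nu)+o(1)$.
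The function $\Phi$ is increasing and $\Phi(1)=1$, so
$|\nu-1|\le|\nu-\Phi(1/\nu)|\to0$.

\emph{Step 3. Concentration.} Let $R=(I+ZZ^T)^{-1}$, and let $R_j$ be the same
matrix with the column $Z_j$ deleted. This deletion lowers $\cN$ by
\[
  \frac{Z_j^TR_j^2Z_j}{1+Z_j^TR_jZ_j}\le Z_j^TRZ_j\le1,
\]
and $\sum_jZ_j^TRZ_j=\cN$. So $\cN$ is a self-bounding function of independent
columns, and
$\mathbb P(|\cN-\E\cN|\ge s)\le2\exp(-s^2/(2\E\cN+s))$
\citep[Theorem~6.12]{blm}. Together with Step 2 this forces $\E\cN/m\to1$. The
sequence was arbitrary. Hence for each $\eps'>0$ there is $c'>0$ such that
\begin{equation}\label{eq:smooth}
  \mathbb P\big(|\cN(z)-m(z)|>\eps'm(z)\big)\le e^{-c'm(z)}/c'
  \qquad\text{whenever } m(z)\le c'n .
\end{equation}

\emph{Step 4. Counting.} Rescale $\Sigma$ so that $\lambda=1$, and fix a small
$\theta>0$. Choose continuous functions with
$\mathbf 1_{x>1+\theta}\le f_-\le\mathbf 1_{x>1}\le f_+\le\mathbf 1_{x>1-\theta}$.
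By Stone--Weierstrass the functions $(x+1)/(x+z)$, $z>0$, span a dense subspace of
$C[0,\infty]$. So each $f_\pm$ is within $\theta x/(x+1)$ of a finite combination of
functions $x/(x+z)$, and the combination depends only on $\theta$. Apply
Eq.~\ref{eq:smooth} at these values of $z$ and at $z=1$. By
Lemma~\ref{lem:scalar} all of the $m(z)$ are comparable to $K(1)$. For $\eps'$
small enough we obtain $|\sum_kf_\pm(\lambda_k)-\int f_\pm\rho|\le C\theta K(1)$
with the required probability. Eq.~\ref{eq:compare} gives
$\int_{1-\theta}^{1+\theta}\rho\le C\theta K(1)$. Taking $\theta$ to be a small
multiple of $\eps$ completes the proof.
\end{proof}

\subsection{The PCA directions and the projected trajectories}

Call $\lambda$ \emph{$\delta$-regular} if $w(\lambda)$ exists and
$\delta\le\varphi\le\pi/2-\delta$. The upper bound excludes the Lissajous limit.
The lower bound excludes thinly populated levels: by Lemma~\ref{lem:scalar}, the
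levels in $[\lambda,2\lambda]$ with $\varphi<\delta$ have $\rho$-mass at most
$C\delta K(\lambda)$. For a symmetric matrix $H$ put
\[
  \|H\|_w=\big\|(I+\Sigma/|w|)^{-1/2}H(I+\Sigma/|w|)^{-1/2}\big\|\le\|H\|.
\]
This norm discounts the noisiest directions. For example
$\|\Sigma^a\|_w\le|w|^a$ for $0<a\le1$, however large $c_1$ may be.

\begin{theorem}\label{thm:vectors}
There is an absolute constant $C_0$ with the following property. Let
$0<\delta\le1/2$, let $\lambda$ be $\delta$-regular, and suppose that
$K=K(\lambda)$ satisfies
\[
  (\delta^{-1}\log dn)^{C_0}\le K\le\delta^{C_0}n .
\]
Fix a real symmetric $d\times d$ matrix $H$ and a set $J\subset\{1,\dots,n-1\}$.
With probability at least $1-\exp(-\delta^{C_0}K)$, every $k$ with
$|\lambda_k/\lambda-1|\le\delta^{C_0}$ satisfies
\begin{gather}
  \Big|v_k^THv_k-\sum_ip_i(\lambda)H_{ii}\Big|\le\delta\|H\|_w,\label{eq:space}\\
  \Big|\sum_{j\in J}u_k(j)^2-\sum_{j\in J}
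  \frac{8\,\omega_j^2\Re N}{|\omega_j^2+4N^2|^2}\Big|\le\delta.\label{eq:time}
\end{gather}
\end{theorem}

By Eq.~\ref{eq:p}, the case $H=\Sigma$ reads $v_k^T\Sigma v_k\simeq2\Re w$. The
profile in Eq.~\ref{eq:time} is the velocity spectrum of a noise-driven
oscillator with natural frequency $2|N|$ and damping ratio $\cos\varphi$. For
fixed $\varphi$ the projected trajectory is thus spread over a number of
frequencies of order $K$, in place of the single cosine of a Lissajous curve.

The rest of this section proves the theorem. We write $a\lesssim b$ or $a=O(b)$
when $|a|\le\delta^{-C}b$. We use a parameter $\eps=\delta^{C_1}$. The implied
exponents do not depend on $C_1$, so we can choose $C_1$ large enough that every
$O(\sqrt\eps)$ error below is at most $\delta$. We then choose $C_0$ much larger
than $C_1$. In particular
\[
  1/K+K/n\le\eps,\qquad K\ge\eps^{-8}\log^3(2d+2n).
\]
Recall that $K/6\le|N|\le24K$.

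\subsubsection{A bounded linearization}

Let $\zeta=-1/(4N^2)$, so that $\arg\zeta=\pi-2\varphi$ and $w\zeta N=-\lambda$.
The diagonal entries of $A(A-\zeta)^{-1}$ are $\tau(\omega_j)$, where
$\tau(\omega)=4N^2/(\omega^2+4N^2)$. We have
\begin{equation}\label{eq:sums}
  \sum_j\tau(\omega_j)=N+O(\eps K),\quad
  \sum_j\tau(\omega_j)^2=\frac N2+O(\eps K),\quad
  \sum_j|\tau(\omega_j)|^2=\frac{|N|}{2\cos\varphi}+O(\eps K).
\end{equation}
To see this, let $f$ be one of $\tau$, $\tau^2$ and $|\tau|^2$. The main term is
$\pi^{-1}\int_0^\infty f$. Since $|\omega^2+4N^2|\ge(\omega^2+4|N|^2)\cos\varphi$,
we have $|f|\lesssim K^2/(K^2+\omega^2)$ and
$|f'|\lesssim K^2\omega/(K^2+\omega^2)^2$. As $|\omega_j-\pi j|\le Cj^3/n^2$,
replacing $\omega_j$ by $\pi j$ costs $O(K^2/n)$, and so does adding the terms
$j\ge n$. Passing to the integral costs $O(1)$. The bound on $|f|$ also gives
$\sum_j|\tau(\omega_j)|\lesssim K$.

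We work on $\mathbb C^d\oplus\mathbb C^{n-1}$ and label the two blocks by $b=1,2$.
Define diagonal matrices
\[
  g=\diag\big(w(\Sigma-w)^{-1},\ \zeta(A-\zeta)^{-1}\big),\qquad
  U=g|g|^{-1},\qquad S=\Im U .
\]
Then $S_1=\sin\varphi\cdot\Sigma|\Sigma-w|^{-1}$ and
$S_2=\sin2\varphi\cdot A|A-\zeta|^{-1}$. With
$\gamma=(|N|\sin\varphi\sin2\varphi)^{-1}$, let
\begin{equation}\label{eq:X}
  X=|g|^{1/2}\begin{pmatrix}-I&Y/\sqrt\lambda\\Y^T/\sqrt\lambda&-I\end{pmatrix}|g|^{1/2}
  =-|g|+\sqrt\gamma\,S^{1/2}\begin{pmatrix}0&G\\G^T&0\end{pmatrix}S^{1/2}.
\end{equation}
This scaling removes the large eigenvalues of both $\Sigma$ and $A$. Indeed
$0\le S\le I$, $\|g\|\lesssim1$, $\gamma\lesssim1/K$ and $\Tr S\lesssim K$.

For block diagonal $B$ define $\cT(B)=\gamma\diag\big((\Tr B_2)I,(\Tr B_1)I\big)$,
and put $\mu_b=\gamma\Tr(S_b^2U_b^2)$. We claim that
\begin{equation}\label{eq:dyson}
  \bar U+S\,\cT(SU)=-|g|+O(\eps),\quad \cT(S^2)=I+O(\eps),\quad
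  |\mu_1|\le1,\quad|\mu_2|=\cos\varphi+O(\eps).
\end{equation}
The first relation follows from the four identities
\begin{align*}
  \bar U_1+|g_1|&=\frac{e^{-\ii\varphi}}{\sin\varphi}S_1,&
  \gamma\Tr(S_2U_2)&=-\frac{e^{-\ii\varphi}}{\sin\varphi}\cdot\frac{\sum_j\tau(\omega_j)}N,\\
  \bar U_2+|g_2|&=-\frac{e^{2\ii\varphi}}{\sin2\varphi}S_2,&
  \gamma\Tr(S_1U_1)&=\frac{e^{2\ii\varphi}}{\sin2\varphi}.
\end{align*}
By Eq.~\ref{eq:p}, $\Tr S_1^2=2\sin^2\varphi\,\Re N=1/\gamma$, which also gives
$|\mu_1|\le1$. The remaining statements follow from Eq.~\ref{eq:sums}, because
$\Tr S_2^2=\sin^22\varphi\sum_j|\tau(\omega_j)|^2$ and
$|\Tr(S_2^2U_2^2)|=\sin^22\varphi\,|\sum_j\tau(\omega_j)^2|$.

\subsubsection{Approximate eigenvectors of the free model}

Let $\ell_{ij}$ be the creation operators on a full Fock space, one for each entry
of $G$. They satisfy $\ell_{ij}^*\ell_{i'j'}=I$ if $(i,j)=(i',j')$ and
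$\ell_{ij}^*\ell_{i'j'}=0$ otherwise, and the operators $\ell_{ij}+\ell_{ij}^*$ form
a free semicircular family. Let $\Xf$ be obtained from Eq.~\ref{eq:X} by
substituting $\ell_{ij}+\ell_{ij}^*$ for $G_{ij}$. We identify a matrix $B$ with
$B\otimes I$. Let $E_{ij}=e_ie_j^T+e_je_i^T$, with $i$ in the first block and $j$ in
the second, and put
\[
  \Gamma=\sqrt\gamma\sum_{i,j}S^{1/2}E_{ij}\otimes\ell_{ij},\qquad L=\Gamma S^{1/2}.
\]
Then $\Xf=-|g|+L+L^*$, and for block diagonal $B$,
\begin{equation}\label{eq:contract}
  \Gamma^*B\Gamma=\cT(S^{1/2}BS^{1/2}).
\end{equation}
In particular $\|\Gamma\|\lesssim1$. Call a real symmetric block diagonal matrix $B$
\emph{centered} if $\|B\|\le1$ and $\Tr(S_1B_1)=\Tr(S_2B_2)=0$.

\begin{lemma}\label{lem:free}
If $B$ is centered, $\|\psi\|\le1$ and $\|\Xf\psi\|\lesssim\eps$, then
$\langle\psi,B\psi\rangle=O(\sqrt\eps)$.
\end{lemma}

\begin{proof}
We write $\approx$ for equality up to $O(\sqrt\eps)$. All vectors below have norm
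$O(1)$. Let $V=US^{1/2}\Gamma$ and $W=\bar US^{1/2}\Gamma$. These are nearly
isometries, since $V^*V=W^*W=\cT(S^2)=I+O(\eps)$. We will split $S^{1/2}\psi$ into
an approximate eigenvector of $W$ and an approximate eigenvector of $V$.

By Eqs.~\ref{eq:dyson} and~\ref{eq:contract},
\[
  (I+L^*U)(\bar U+L)=\bar U+L+L^*+S\,\cT(SU)=\Xf+O(\eps).
\]
Set $\chi=-\Gamma^*U(\bar U+L)\psi$. Applying the factorization to $\psi$ gives
\begin{equation}\label{eq:chi}
  (\bar U+L)\psi=S^{1/2}\chi+O(\eps).
\end{equation}
Substituting this in the definition of $\chi$ gives $W^*\chi=-\chi+O(\eps)$. Hence
\[
  \|\chi+W\chi\|^2=\|\chi\|^2+\|W\chi\|^2+2\Re\langle W^*\chi,\chi\rangle=O(\eps).
\]
Let $y=\ii\chi/2$ and $y'=S^{1/2}\psi-y$. Then $Wy\approx-y$, and so
\[
  US^{1/2}\chi=-2\ii US^{1/2}y\approx2\ii US^{1/2}Wy=2\ii S\Gamma y=(U-\bar U)\Gamma y .
\]
Eq.~\ref{eq:chi} says that $\psi\approx US^{1/2}\chi-U\Gamma(y+y')$. Therefore
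\begin{equation}\label{eq:waves}
  \psi\approx-\bar U\Gamma y-U\Gamma y'.
\end{equation}
Multiplying by $S^{1/2}$ gives $y+y'\approx-Wy-Vy'$, so that $Vy'\approx-y'$.

Next we show that $y$ and $y'$ are nearly orthogonal within each block. Let $\Pi_b$
be the projection onto block $b$, and let $q_b=\langle y,\Pi_by'\rangle$. By
Eq.~\ref{eq:contract}, $W^*\Pi_bV=\mu_b\Pi_{3-b}$. Thus
\[
  q_b\approx\langle Wy,\Pi_bVy'\rangle=\mu_bq_{3-b},
\]
and $(1-\mu_1\mu_2)q_b\approx0$. Eq.~\ref{eq:dyson} gives
$|1-\mu_1\mu_2|\ge1-\cos\varphi-O(\eps)\ge\delta^2/4$. Hence $q_1\approx q_2\approx0$.

Finally, by Eq.~\ref{eq:waves},
\[
  \langle\psi,B\psi\rangle\approx\langle y,\Gamma^*UB\bar U\Gamma y\rangle
  +\langle y',\Gamma^*\bar UBU\Gamma y'\rangle+2\Re\langle y,\Gamma^*UBU\Gamma y'\rangle .
\]
The first two operators vanish by Eq.~\ref{eq:contract}, because $B$ is centered.
The third is a combination of $\Pi_1$ and $\Pi_2$ with coefficients $O(1)$, so the
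last term is $O(|q_1|+|q_2|)$.
\end{proof}

\subsubsection{From the free model to the random walk}\label{sec:transfer}

We use Theorem~2.1 of \citet{bbvh}. Let $\mathsf X=A_0+\sum_lG_lA_l$ be a
self-adjoint $D\times D$ matrix with independent standard Gaussians $G_l$, and let
$\mathsf X_{\mathrm{free}}$ be obtained by replacing them with free semicirculars.
Let $\sigma^2=\|\sum_lA_l^2\|$, and let $\mathsf v^2$ be the norm of the covariance
matrix of the entries of $\mathsf X$. Then with probability at least $1-e^{-s^2}$,
every eigenvalue of $\mathsf X$ lies within
\begin{equation}\label{eq:bbvh}
  C\big(\sqrt{\mathsf v\sigma}\,(\log D)^{3/4}+\mathsf v s\big)
\end{equation}
of the spectrum of $\mathsf X_{\mathrm{free}}$.

\begin{lemma}\label{lem:transfer}
Let $B$ be centered. With probability at least $1-4\eps^{-1}e^{-\eps^4K}$, all
vectors $\psi$ satisfy
\[
  |\langle\psi,B\psi\rangle|\le\eps^{-2}\|X\psi\|^2+O(\sqrt\eps)\|\psi\|^2 .
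\]
\end{lemma}

\begin{proof}
We bound the least eigenvalue $\theta_0\ge-1$ of $B+\eps^{-2}X^2$ from below, and
then repeat the argument for $-B$. For $\theta$ in an $\eps$-net of $[-1,0]$ with at
most $2/\eps$ points, let
\[
  \mathsf X(\theta)=\begin{pmatrix}B-\theta&X/\eps\\X/\eps&-I\end{pmatrix}.
\]
Here $\sigma^2=\eps^{-2}\|S\,\cT(S)\|\lesssim\eps^{-2}$ and
$\mathsf v^2\le4\gamma/\eps^2\lesssim1/(\eps^2K)$. With $s=\eps^2\sqrt K$, the
distance in Eq.~\ref{eq:bbvh} is $O(\eps)$. Assume that the inclusion holds at every
point of the net.

Suppose that $\theta_0\le0$. The matrix $\mathsf X(\theta_0)$ is singular, by the
Schur complement formula. So at the nearest net point $\theta$, the spectrum of
$\mathsf X_{\mathrm{free}}(\theta)$ comes within $O(\eps)$ of zero. There is then a
unit vector $(\psi,\psi')$ with
\[
  (B-\theta)\psi+\Xf\psi'/\eps=O(\eps),\qquad \Xf\psi/\eps-\psi'=O(\eps).
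\]
Pairing the first equation with $\psi$ and using the second gives
\[
  \langle\psi,(B-\theta)\psi\rangle+\|\psi'\|^2=O(\eps).
\]
Since $B-\theta\ge-I$, this implies $\|\psi\|^2\ge1/3$. The second equation gives
$\|\Xf\psi\|\lesssim\eps$, so Lemma~\ref{lem:free} applies. We find
$\theta\|\psi\|^2\ge\langle\psi,B\psi\rangle-O(\eps)\ge-O(\sqrt\eps)$, and hence
$\theta_0\ge-O(\sqrt\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vectors}]
Let $|\lambda_k/\lambda-1|\le\eps^2$ and put $\psi=|g|^{-1/2}(v_k,u_k)$. Then
$X\psi=(\sqrt{\lambda_k/\lambda}-1)|g|\psi$, so $\|X\psi\|\lesssim\eps^2\|\psi\|$.
Any fixed real symmetric matrix $B$ on block $b$ becomes centered after we subtract
a multiple of the identity on that block and rescale. So on the event of
Lemma~\ref{lem:transfer}, simultaneously for all such $k$,
\begin{equation}\label{eq:form}
  \langle\psi_b,B\psi_b\rangle=\frac{\|\psi_b\|^2}{\Tr S_b}\Tr(S_bB)
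  +O(\sqrt\eps)\|B\|\|\psi\|^2 .
\end{equation}
We use this for four matrices. First take $B=|g_b|$ for $b=1,2$. The left side
equals $1$, and $\Tr(S_b|g_b|)=\Tr\Im g_b=\Im N+O(\eps K)$. Since
$\Tr S_b\lesssim K\lesssim\Im N$, we conclude that $\|\psi\|\lesssim1$ and that
\[
  \frac{\|\psi_b\|^2}{\Tr S_b}=\frac{1+O(\sqrt\eps)}{\Im N}.
\]
Next take $B=|g_1|^{1/2}H|g_1|^{1/2}$. Its norm is $O(\|H\|_w)$, because
$|c_i-w|\ge(c_i+|w|)\sin(\varphi/2)$. Eq.~\ref{eq:form} becomes
\[
  v_k^THv_k=\frac{\Tr(H\Im g_1)}{\Im N}+O(\sqrt\eps)\|H\|_w,
\]
and $\Im g_1/\Im N=\diag(p_i)$. This is Eq.~\ref{eq:space}. Last, take the
restriction of $|g_2|$ to $J$. The entries of $\Im g_2$ are
$\Im\tau(\omega_j)=8\omega_j^2\Re N\Im N/|\omega_j^2+4N^2|^2$, which gives
Eq.~\ref{eq:time}. The failure probability is at most
$16\eps^{-1}e^{-\eps^4K}\le\exp(-\delta^{C_0}K)$.
\end{proof}

\section{Generalizations}

\subsection{Non-Gaussian steps}

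Minibatch noise is not Gaussian, and its coordinates are dependent.
Theorem~\ref{thm:vectors} survives as long as no single step is too large. The mean
of $\xi_t^T(\Sigma+|w|)^{-1}\xi_t$ is $N(-|w|)/n$, which is of order $K/n$. We allow
this quantity to exceed its mean by a factor $\Lambda$ almost as large as $n/K$.

\begin{proposition}
Let the steps be independent and centered with covariance $\Sigma/n$, and suppose
that $\xi_t^T(\Sigma+|w|)^{-1}\xi_t\le\Lambda K/n$ almost surely. If
$\Lambda K\le(\delta/\log dn)^{C_0}n$, then Theorem~\ref{thm:vectors} holds with
probability at least $1-2/n$, after increasing $C_0$ if necessary.
\end{proposition}

\begin{proof}
The distribution of the steps entered only through Eq.~\ref{eq:bbvh}. We combine
that bound with the spectrum universality theorem of \citet{bvh}. Suppose that a
self-adjoint $D\times D$ matrix is a constant plus a sum of independent centered
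terms of norm at most $R$. The theorem says that with probability at least
$1-De^{-s}$, its spectrum is within Hausdorff distance
\[
  C\big(\mathsf v s^{1/2}+R^{1/3}\sigma^{2/3}s^{2/3}+Rs\big)
\]
of the spectrum of the Gaussian matrix with the same mean and covariance. By
Eq.~\ref{eq:columns}, the term of $X$ that contains $\xi_t$ has squared norm at most
\[
  \frac2\lambda\,\xi_t^T|g_1|\xi_t\,\Tr(A|g_2|)
  \lesssim\frac1\lambda\cdot\frac{|w|\Lambda K}n\cdot|\zeta|K\lesssim\frac{\Lambda K}n .
\]
So $R\lesssim\eps^{-1}\sqrt{\Lambda K/n}$ for $\mathsf X(\theta)$. With $s=C\log dn$
the additional distance is $O(\eps)$. The additional failure probability, summed
over the at most $16/\eps\le16n$ matrices used, is at most $1/n$. The rest of
Section~\ref{sec:transfer} is unchanged.
\end{proof}

\subsection{Noisy gradient descent on an arbitrary loss}

Now let $\cL$ be any differentiable loss, convex or not, and let
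\begin{equation}\label{eq:sgd}
  x_t=x_{t-1}-\eta\nabla\cL(x_{t-1})+\xi_t,
\end{equation}
with Gaussian noise as in Eq.~\ref{eq:walk}. Define
\[
  \cI=\frac12\sum_{t=1}^n\E\big\|(\Sigma/n)^{-1/2}\eta\nabla\cL(x_{t-1})\big\|^2 .
\]
This is the signal-to-noise ratio of the gradient, accumulated over the recorded
steps.

\begin{proposition}\label{prop:loss}
Theorems~\ref{thm:values} and~\ref{thm:vectors} hold for the process in
Eq.~\ref{eq:sgd}, with failure probabilities at most $C_\eps(1+\cI)/K$ and
$\delta^{-C_0}(1+\cI)/K$ respectively, where $C_\eps$ depends only on $\eps$.
\end{proposition}

\begin{proof}
By the chain rule, $\cI$ is the relative entropy of the trajectory with respect to
the random walk with the same initial distribution. Suppose that an event has
probability $\pi_0$ for the walk and $\pi_1$ for Eq.~\ref{eq:sgd}. The data
processing inequality gives $\cI\ge\pi_1\log(1/\pi_0)-\log2$. Apply this to the
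exceptional events of the two theorems.
\end{proof}

Components of rank much larger than $\cI$ thus obey laws that do not involve the
loss. As an example take the Ornstein--Uhlenbeck process $\cL=\frac12x^THx$ with
$x_0=0$, where $H$ is diagonal and $0<\eta H_{ii}\le1$. The variance of coordinate
$i$ never exceeds $c_i/(n\eta H_{ii})$. Hence $\cI\le\frac12n\eta\Tr H$, a bound that
does not involve $d$.

\section{Comparison to the inverse variance--flatness relation}

Given a Hessian $H$, define the flatness along the $k$th PCA direction by
$F_k=(v_k^THv_k)^{-1/2}$. In the quadratic approximation this is the definition of
\citet{ft20}, up to a constant factor. By Theorem~\ref{thm:vectors}, the curvature
$F_k^{-2}$ at a regular level $\lambda$ is within $\delta\|H\|_w$ of
\[
  \bar H(\lambda)=\sum_ip_i(\lambda)H_{ii}.
\]

\subsection{Directions of larger variance are sharper}

\begin{theorem}\label{thm:mono}
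Let $\Sigma$ be arbitrary, and suppose that $H_{ii}=h(c_i)$ for a nondecreasing
function $h$ on $(0,\infty)$. Then $\bar H(\lambda)$ is nondecreasing on the set
where $w(\lambda)$ exists. It is strictly increasing if $h$ is strictly increasing
and $\Sigma$ is not a multiple of the identity.
\end{theorem}

\begin{proof}
Let $w$ and $w'$ be the solutions at $\lambda<\lambda'$. By Cauchy--Schwarz and
Eq.~\ref{eq:p},
\[
  \Big|\frac w{4\lambda}-\frac{w'}{4\lambda'}\Big|
  =|w-w'|\,\Big|\sum_i\frac{c_i}{(c_i-w)(c_i-w')}\Big|
  \le\frac{|w-w'|}{4\sqrt{\lambda\lambda'}} .
\]
On squaring, the cross terms cancel and leave $|w|^2/\lambda\le|w'|^2/\lambda'$. So
the quadratic
\[
  q(c)=|c-w|^2/\lambda-|c-w'|^2/\lambda'
\]
has positive leading coefficient and $q(0)\le0$. The difference
$p_i(\lambda')-p_i(\lambda)$ has the sign of $q(c_i)$, and these differences sum to
zero. Hence $q$ has a positive root $c_*$, and it is negative on $(0,c_*)$ and
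positive on $(c_*,\infty)$. Every term of
\[
  \bar H(\lambda')-\bar H(\lambda)
  =\sum_i\big(p_i(\lambda')-p_i(\lambda)\big)\big(h(c_i)-h(c_*)\big)
\]
is therefore nonnegative. If $h$ is strictly increasing, each term with
$c_i\ne c_*$ is positive.
\end{proof}

\subsection{Power law noise}

Write $s_\beta=(\pi/\beta)/\sin(\pi/\beta)$. For random quantities, $a\sim b$ means
that $a/b\to1$ in probability.

\begin{theorem}\label{thm:power}
Fix $\beta\ge1$ and let $c_i=i^{-\beta}$. Consider the process in Eq.~\ref{eq:sgd},
or the random walk, for which $\cI=0$. Let $d,n,k\to\infty$ with $k=o(d)$ and
\[
  (1+\cI)(\log dn)^{5C_0}\le k\le n/(\log dn)^{5C_0}.
\]
If $\beta>1$, then
\[
  \lambda_k\sim\frac{s_\beta^\beta}{4s_{\beta+1}^{\beta+1}}\,k^{-\beta-1},\qquad
  v_k^T\Sigma v_k\sim2\cos\Big(\frac\pi{\beta+1}\Big)
  \Big(\frac{s_\beta}{s_{\beta+1}}\Big)^\beta k^{-\beta},
\]
and for each $0<a\le1$ there is $C_{a,\beta}>0$ with
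$v_k^T\Sigma^av_k\sim C_{a,\beta}k^{-a\beta}$. If $\beta=1$, then
\[
  \lambda_k\sim\frac{\log(d/k)}{\pi^2k^2},\qquad v_k^T\Sigma v_k\sim\frac1k .
\]
\end{theorem}

\begin{proof}
We parametrize the solutions by $r=|w|$. A point $w=re^{\ii\varphi}$ of the upper
half plane solves Eq.~\ref{eq:main} for some $\lambda>0$ exactly when
$\arg N(w)=\varphi$, and then $\lambda=r/(4|N|)$. This condition is equivalent to
\[
  \sum_i\frac{c_i(c_i-2r\cos\varphi)}{c_i(c_i-2r\cos\varphi)+r^2}=0 .
\]
The left side is strictly increasing in $\varphi$. So for each $r$ there is at most
one solution, and it depends continuously on $r$. We consider $r\to0$ with
$rd^\beta\to\infty$. For $\varphi$ in a compact subset of $(0,\pi)$, the summands in
$N(w)$ and in Eq.~\ref{eq:K} have bounded total variation as functions of $i$. Each
sum may therefore be replaced by an integral over $(0,d)$ with a bounded error.

Let $\beta>1$. Then $N(w)\sim s_\beta(-w)^{-1/\beta}$, whose argument is
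$(\pi-\varphi)/\beta$. By the intermediate value theorem there is a solution with
$\varphi\to\pi/(\beta+1)$. Since
$\int_0^\infty\log(1+x^{-\beta})\,dx=\beta s_\beta$, the sum in Eq.~\ref{eq:K} is
asymptotic to $\beta\Im N$. Hence
\[
  K\sim\frac{\beta+1}\pi\Im N\sim\frac{s_\beta}{s_{\beta+1}}r^{-1/\beta},\qquad
  \lambda\sim\frac{r^{1+1/\beta}}{4s_\beta},\qquad
  \sum_ip_ic_i\sim2r\cos\frac\pi{\beta+1}.
\]
Another Riemann sum gives
\[
  \sum_ip_ic_i^a\sim\frac{r^a}{s_\beta}\int_0^\infty
  \frac{x^{-\beta(1+a)}}{|x^{-\beta}-e^{\ii\pi/(\beta+1)}|^2}\,dx .
\]

Let $\beta=1$ and put $L=\log(dr)\to\infty$. Up to a bounded error $N(w)$ equals
$-w^{-1}\log(1-dw)$, so
\[
  N(w)=r^{-1}e^{\ii(\pi-\varphi)}\big(L-\ii(\pi-\varphi)+o(1)\big).
\]
The condition on $\varphi$ becomes $\pi-2\varphi=(\pi-\varphi+o(1))/L$. It has a
solution with $\cos\varphi\sim\pi/(4L)$. In the sum in Eq.~\ref{eq:K}, the terms with
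$i\le2/r$ contribute at most $C/r$, and each of the others is within $C(ir)^{-2}$ of
$\sin\varphi/(ir)$. The sum is thus asymptotic to $L/r$, as is $\Im N$. Hence
\[
  K\sim\frac{2L}{\pi r},\qquad \lambda\sim\frac{r^2}{4L},\qquad
  \sum_ip_ic_i\sim\frac{\pi r}{2L}\sim\frac1K,\qquad L\sim\log(d/K).
\]

In both cases let $\bar\lambda$ be the claimed asymptotic value of $\lambda_k$. By
continuity in $r$, the formulas above apply to every level in
$[\bar\lambda/2,2\bar\lambda]$. They give $K(y\bar\lambda)\sim y^{-1/(\beta+1)}k$ for
$1/2\le y\le2$. Theorem~\ref{thm:values} and Proposition~\ref{prop:loss} then show
that $\lambda_k\sim\bar\lambda$. All of these levels are eventually $\delta$-regular
with $\delta=(\log dn)^{-2}$. Cover the interval by $C\delta^{-C_0}$ windows, and
apply Theorem~\ref{thm:vectors} and Proposition~\ref{prop:loss} to each with
$H=\Sigma^a$. The total failure probability is at most
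$C\delta^{-2C_0}(1+\cI)/k\to0$. The window containing $\lambda_k$ has its center
asymptotic to $\bar\lambda$. The error in Eq.~\ref{eq:space} is at most $\delta r^a$,
which is negligible compared with $\sum_ip_ic_i^a$ in each case claimed. Eliminating
$r$ gives the stated formulas.
\end{proof}

\subsection{Measurements on neural networks}

When the noise is proportional to the Hessian, Theorem~\ref{thm:power} gives
\begin{equation}\label{eq:ivf}
  \lambda_k\propto F_k^{-2-2/\beta}\quad(\beta>1),\qquad\qquad
  \lambda_k\propto\log(d/k)\,F_k^{-4}\quad(\beta=1).
\end{equation}
Along a direction $v$ chosen \emph{in advance}, the expected variance of the walk
is proportional to $v^T\Sigma v$, that is, to $F^{-2}$. The exponent $2$ is also
what the mean-field calculation of \citet{ft20} produced, and they noted its
disagreement with their measured value of about $4$. In our model the difference
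arises because PCA chooses its directions from the same trajectory whose variance
it reports. For $\beta>1$ this selection supplies an extra factor of $1/k$.

For $H\propto\Sigma^a$ and $\beta>1$ the exponent is $2(\beta+1)/(a\beta)$, where
$\beta+1$ can be read from the decay of the PCA variances. \citet{ft20} report
$\lambda_k\propto k^{-2.6}$ for one of their networks. This corresponds to the
exponent $3.25$ if $a=1$, and to $4$ if $a\approx0.8$. The relations between noise
and curvature measured by \citet{zyt} correspond to $1/2\le a\le1$. This is only a
consistency check. We have run no new experiments, our constants are not suited to
small $k$, and our model omits the state dependence and the time correlations of
real gradient noise.

\section{Conclusions}

We have shown that one scalar equation gives the distribution of the PCA variances
of a Gaussian random walk with any noise covariance. At regular levels the same
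equation gives the curvature along each PCA direction and the frequency content of
each projected trajectory. These laws persist under gradient descent on an
arbitrary loss for components of rank well above the accumulated signal-to-noise
ratio. If noise and curvature increase together, they imply an inverse
variance--flatness relation, and a $1/i$ spectrum gives the exponent $4$ up to a
logarithm. Observing such a relation by PCA therefore does not by itself show that
the parameters have reached a stationary state, or that they respond to the
gradient of the loss at all. Our description of individual directions does not
cover the limits $\varphi\to0$ and $\varphi\to\pi/2$ at arbitrary speed, and it
would be interesting to extend it to them.

\end{document}
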